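# Growing Lyapunov-Based Physics-Informed Networks with Exact Skew Symmetry: Global Tracking, and Identification of Euler–Lagrange Systems with Odd Friction from n+1 Sinusoids

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed deep neural network (DNN) controllers estimate the terms of the Euler–Lagrange equation separately. A recent design penalizes violations of skew symmetry, but its benefit for the separate estimates has been shown only in simulation. This paper develops a controller whose estimates satisfy the skew-symmetry relation exactly, and whose DNNs are supplemented by a growing number of spline units. For fully actuated systems with locally Lipschitz dynamics and noise-free state measurements, a continuous input tracks any bounded $C^2$ reference with two bounded derivatives, from every initial condition and without known bounds. Convergence is asymptotic with a bounded feedback gain, or exponential at a prescribed rate with a growing gain.

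Suppose also that the potential forces are a gradient and that the Coriolis matrix and friction are odd in the velocity. Let the reference be a sum of sinusoids with rationally independent frequencies, each along a fixed direction. Then the inertia estimate converges uniformly on the swept region, for all such systems and initial conditions, if and only if the directions span $\mathbb R^n$ after any one is deleted. In that case the estimated Coriolis, potential, and friction forces also converge along the reference. Within this family of systems and references, determining the inertia takes exactly $n+1$ sinusoids with skew symmetry and exactly $2n$ without it.

## 1 Introduction

Deep neural networks (DNNs) can be trained inside a feedback loop by update laws derived from a Lyapunov analysis [2]. For mechanical systems, a physics-informed version assigns one network to each term of the Euler–Lagrange equation [3]. Tracking alone does not make these estimates separately correct, because errors in different terms can cancel.

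Existing results address parts of this problem. Deep Lagrangian networks build the mechanical structure into the model [4]. They are combined with Lyapunov-based tracking in [5], where the proof treats the model error as constant. Composite DNN adaptation [6], kernel methods [7], [8], and deterministic learning [9], [10] give guarantees for a lumped uncertainty. Funnel and prescribed-performance controllers achieve exact asymptotic tracking without learning a model [11], [12]. Classical identifiability results, including counts of spectral lines, assume a known finite regressor [13]–[15].

The closest work is that of Hart, Makumi, Kamalapurkar, and Dixon [1], which adds a skew-symmetry penalty to the adaptation. Given known error bounds, sufficiently large gains, and an initial condition in a gain-dependent set, [1, Thm. 1] shows that a discontinuous controller drives the tracking error and a scalar prediction error $\widetilde E$ to zero. However, $\widetilde E$ tests one fixed direction and has its own signum feedback. When the signum gains are large, zero tracking and prediction errors with constant weights form a Filippov solution for any admissible weights. Hence, that theorem does not imply that the estimates obey the skew-symmetry relation or are accurate.

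This paper strengthens [1, Thm. 1] and proves that skew symmetry benefits the individual estimates.

- Theorem 1 assumes less about the system than [1]. It gives global tracking with a continuous input, no known bounds, and, if a growing gain is allowed, a prescribed exponential rate. The estimates satisfy the skew-symmetry relation at all states and times.
- Theorem 2 treats gradient potential forces, odd Coriolis and friction terms, and the sinusoidal references in (18). It gives a necessary and sufficient condition for convergence of the individual estimates. No probing signal, acceleration measurement, or parametric model is used.
- Theorem 3 shows that, in this setting, skew symmetry lowers the number of sinusoids needed to determine the inertia from $2n$ to $n+1$.

Theorems 2 and 3 are the main contributions. Exact identification uses a network that keeps growing, whereas exponential tracking and exact skew symmetry also hold at fixed size (Corollary 1).

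Several ingredients are borrowed. The structured estimates follow [4], and the feedforward term and torque filtering follow [16], [17]. The feedback term and the tracking rate it enforces come from funnel control [11]. Adding resolution levels online appears in [18], [19], level-dependent learning rates in [20], and adaptation with non-quadratic potentials in [21]. The energy balance is a classical tool for parametric identification [14].

## 2 Problem Formulation

### 2.1 Notation and Preliminaries

For a square matrix $A$, let $\operatorname{sym}A\triangleq\frac12(A+A^\top)$ and $\operatorname{skw}A\triangleq\frac12(A-A^\top)$. For a function of a velocity $v$, let $\operatorname{odd}f(v)\triangleq\frac12(f(v)-f(-v))$. The letter $c$ denotes a finite constant that may change between lines. It may depend on the system, reference, design, and initial condition, but not on time or on the level or index of a spline unit.

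The following standard facts are used.

*Kronecker's theorem.* If the entries of $\omega\in\mathbb R^N$ are rationally independent, every half-line $\{\phi+\omega s:s\ge0\}$ is dense in $\mathbb T^N\triangleq(\mathbb R/2\pi\mathbb Z)^N$.

*Barbalat's lemma.* A square-integrable function with bounded derivative tends to zero. Also, if $\eta\to0$ and $\dot\eta=g+o(1)$ with $g$ uniformly continuous, then $g\to0$, since $\int_t^{t+s}g\to0$ for every $s>0$.

*Splines* [22, Ch. 4]. The tensor product $B_d$ of $d$ centered quintic B-splines is nonnegative, of class $C^4$, and supported in $[-3,3]^d$. With $\mu_m\triangleq\prod_{i=1}^d2^{-5}\binom{6}{m_i+3}$,

$$\sum_{k\in\mathbb Z^d}B_d(x-k)=1,\qquad B_d(x/2)=\sum_{m\in\{-3,\dots,3\}^d}\mu_mB_d(x-m).\tag{1}$$

### 2.2 Deep Neural Network (DNN) Model

Each unknown function is assigned a fully connected DNN with smooth activations and an affine output layer. Depths and widths are arbitrary. The collection of DNNs is denoted by $\Phi(\cdot,\theta)$, where $\theta$ contains the weights and biases of all layers. No assumption is made on its approximation error.

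### 2.3 Model Dynamics and Control Objective

The system is

$$M(q)\ddot q+C(q,\dot q)\dot q+G(q)+F(\dot q)=\tau,\tag{2}$$

where $q,\dot q\in\mathbb R^n$ are measured and $\tau\in\mathbb R^n$ is the input. A *model* is a quadruple $P=(M,C,G,F)$ of continuous functions with $M$ symmetric and of class $C^1$. Write $\dot M(q,v)\triangleq\sum_iv_i\partial_iM(q)$.

**Property 1.** $M(q)$ is positive definite for every $q$.

**Property 2.** $\xi^\top(\dot M(q,v)-2C(q,v))\xi=0$ for all $q,v,\xi$. Equivalently, $C+C^\top=\dot M$.

**Assumption 1.** $C$, $G$, and $F$ are locally Lipschitz.

A *plant* is a model that satisfies Property 1 and Assumption 1. Except in Theorem 3, the system (2) is an unknown plant with Property 2, so $\nabla M$ is also locally Lipschitz. These hypotheses follow from those of [1], whose Assumption 2 bounds the derivatives of all four approximation errors on compact sets.

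The next property is needed only for identification.

**Property 3.** $G=\nabla U$ for some $U\in C^1$, and $C(q,v)$ and $F(v)$ are odd in $v$.

Three nested linear spaces of models are considered. The space $\mathcal X_{\rm skew}$ consists of the models with Property 2, and $\mathcal X_{\rm odd}$ of those with Properties 2 and 3. The space $\mathcal X_{\rm Lag}\subset\mathcal X_{\rm odd}$ further requires $C$ to be the Christoffel matrix

$$[C_M(q,v)]_{ij}\triangleq\tfrac12\sum_k(\partial_kM_{ij}+\partial_jM_{ik}-\partial_iM_{jk})v_k .$$

Rigid manipulators with odd friction belong to $\mathcal X_{\rm Lag}$.

Let $q_d\in C^2$ be a reference with $q_d,\dot q_d,\ddot q_d$ bounded. For $\alpha>0$, define

$$e\triangleq q-q_d,\qquad r\triangleq\dot e+\alpha e,\qquad \nu\triangleq\dot q_d-\alpha e.\tag{3}$$

The objective is to drive $e$ and $r$ to zero using an estimate $\hat P(t)=(\hat M,\hat C,\hat G,\hat F)$ with Property 2, and to make the individual errors $\tilde P=(\tilde M,\tilde C,\tilde G,\tilde F)\triangleq\hat P-P$ converge when the reference allows it.

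### 2.4 Adaptive Physics-Informed Control Development

For any model $P'=(M',C',G',F')$, let

$$Y(P')\triangleq M'(q)\dot\nu+C'(q,\dot q)\nu+G'(q)+F'(\dot q).\tag{4}$$

This expression is linear in $P'$ and does not involve $\ddot q$. With $k_1>0$, the input is

$$\tau\triangleq Y(\hat P)+u,\qquad u\triangleq-\frac{k_1b(t)\,r}{1-b(t)^2\|r\|^2}.\tag{5}$$

The function $b$, and a signal $\rho$ that drives the adaptation, follow one of two tunings:

- **(T1)** $b(t)=t/(1+t)$ and $\rho=r$.
- **(T2)** $b(t)=\exp(\lambda t)-1$ with $\lambda>0$, and $\dot\rho=-\rho-u$ with $\rho(0)=0$.

Since $b(0)=0$, every initial state lies in the domain $b\|r\|<1$ of (5). Combining (2)–(5) yields

$$M\dot r=u+Y(\tilde P)-Cr.\tag{6}$$

## 3 Skew-Symmetric Estimates and Adaptive Update Laws

### 3.1 Skew-Symmetric Estimate Formulation

The designer selects one of the three spaces that contains the plant; $\mathcal X_{\rm skew}$ always does. A linear map $\mathcal T$ converts a list $f$ of unconstrained functions into a model in that space.

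| Space | $M$ | $C$ | $G$ | $F$ |
|---|---|---|---|---|
| $\mathcal X_{\rm skew}$ | $\operatorname{sym}f_M(q)$ | $\frac12\dot M+\operatorname{skw}f_C(q,v)$ | $f_G(q)$ | $f_F(v)$ |
| $\mathcal X_{\rm odd}$ | $\operatorname{sym}f_M(q)$ | $\frac12\dot M+\operatorname{skw}\operatorname{odd}f_C(q,v)$ | $\nabla f_U(q)$ | $\operatorname{odd}f_F(v)$ |
| $\mathcal X_{\rm Lag}$ | $\operatorname{sym}f_M(q)$ | $C_M$ | $\nabla f_U(q)$ | $\operatorname{odd}f_F(v)$ |

Let $f_p:\mathbb R^{d_p}\to\mathbb R$, with $d_p\in\{n,2n\}$, denote the scalar components of $f$. Set $\kappa_p=2$ for $f_U$ and the entries of $f_M$, which $\mathcal T$ differentiates, and $\kappa_p=1$ otherwise. Call $f$ *regular* if $f_p$ is locally Lipschitz when $\kappa_p=1$ and has a locally Lipschitz gradient when $\kappa_p=2$. The plant equals $\mathcal Tf$ for the regular list formed from its own $M$, $C$, $G$ or $U$, and $F$.

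For an index $j=(p,\ell,k)$, with *level* $\ell\in\mathbb Z_{\ge0}$ and $k\in\mathbb Z^{d_p}$, let $\psi_j$ be the list whose $p$th component is $2^{-\kappa_p\ell}B_{d_p}(2^\ell x-k)$ and whose other components vanish. With $\Psi_j\triangleq\mathcal T\psi_j$, the estimate is

$$\hat P(t)\triangleq\mathcal T\Phi(\cdot,\hat\theta(t))+\sum_{j:\ \ell\le L(t)}\hat w_j(t)\Psi_j,\qquad L(t)\triangleq\lfloor\log_3(1+t)\rfloor.\tag{7}$$

### 3.2 Weight Adaptation Laws

Each weight of level $\ell$ is zero up to time $3^\ell-1$ and then obeys

$$\dot{\hat w}_j=-\gamma_\ell\operatorname{sech}(\hat w_j)\,\rho^\top Y(\Psi_j),\qquad\gamma_\ell\triangleq\gamma\,8^{n\ell},\quad\gamma>0.\tag{8}$$

For a positive definite $\Gamma$, all DNN layers are updated by

$$\dot{\hat\theta}=-\frac{\Gamma h}{(1+t)^2(1+\|h\|)},\qquad h\triangleq\Big[\frac{\partial}{\partial\theta}Y(\mathcal T\Phi(\cdot,\theta))\Big]^\top_{\theta=\hat\theta}\rho.\tag{9}$$

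The DNNs supply a coarse, possibly pretrained, model. The spline units learn what remains, and the convergence of the estimates is due to them.

## 4 Stability Analysis

For a closed ball $\Omega\subset\mathbb R^n$ centered at the origin, let

$$\|P\|_\Omega\triangleq\sup_{q,v\in\Omega}\big(\|M\|+\|\nabla M\|+\|C\|+\|G\|+\|F\|\big).$$

Let $\mathcal J_\ell$ contain the level-$\ell$ indices whose spline support meets $\Omega$, or $\Omega\times\Omega$ when $d_p=2n$. Then $|\mathcal J_\ell|\le c4^{n\ell}$, and the other level-$\ell$ models $\Psi_j$ vanish for $q,v\in\Omega$.

**Lemma 1.** *For any real numbers $w_j$,*

$$\Big\|\sum_{j\in\mathcal J_\ell}w_j\Psi_j\Big\|_\Omega\le c2^{-\ell}\max_{j\in\mathcal J_\ell}|w_j|.\tag{10}$$

*For every regular $f$ there are weights with $\bar w\triangleq\sup_j|w_j^*|<\infty$ such that, for all $L\ge0$,*

$$\Big\|\mathcal Tf-\sum_{\ell\le L}\sum_{j\in\mathcal J_\ell}w_j^*\Psi_j\Big\|_\Omega\le c2^{-L}.\tag{11}$$

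**Proof.** For fixed $p$ and $\ell$, at most $6^{d_p}$ splines are nonzero at any point. Each $\psi_j$ is bounded by $c2^{-\ell}$, and so is its gradient when $\kappa_p=2$. This proves (10).

Fix a component $g=f_p$, and write $d=d_p$ and $\kappa=\kappa_p$. By (1), the functions

$$S_\ell g(x)\triangleq\sum_kg(2^{-\ell}k)B_d(2^\ell x-k)$$

converge to $g$ locally uniformly. For $\ell\ge1$, (1) also gives $(S_\ell g-S_{\ell-1}g)(x)=\sum_kg_{\ell,k}B_d(2^\ell x-k)$, where

$$g_{\ell,k}=g(2^{-\ell}k)-\sum_{m\equiv k\ (\mathrm{mod}\,2)}\mu_m\,g(2^{-\ell}(k-m)).$$

On each parity class, $\sum\mu_m=1$ and $\sum\mu_mm=0$. Thus the constant term of the expansion of $g$ at $2^{-\ell}k$ cancels, as does the linear term when $\kappa=2$. For indices in $\mathcal J_\ell$, all sample points lie in one bounded set, so regularity gives $|g_{\ell,k}|\le c2^{-\kappa\ell}$.

Set $w_j^*=g(k)$ at level zero and $w_j^*=2^{\kappa\ell}g_{\ell,k}$ otherwise. The resulting series telescopes to $g$ on $\Omega$ (or $\Omega\times\Omega$). When $\kappa=2$, its gradient series converges uniformly, and hence converges to $\nabla g$. Summing (10) over $\ell>L$ proves (11). ∎

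### 4.1 Tracking

The torque that a model requires along the reference is

$$\tau_d(P,t)\triangleq M(q_d)\ddot q_d+C(q_d,\dot q_d)\dot q_d+G(q_d)+F(\dot q_d).$$

**Theorem 1.** *Let the plant belong to the selected space, and apply (5) and (7)–(9) with either tuning. For all positive gains and all $q(0),\dot q(0),\hat\theta(0)$, the closed loop has a unique solution on $[0,\infty)$, and the following hold.*

*(i) For every $t$, the estimate $\hat P(t)$ satisfies Property 2.*

*(ii) The input is continuous and bounded, and $e,r\to0$. Under (T1), the feedback gain $k_1b/(1-b^2\|r\|^2)$ is bounded. Under (T2), $\|r(t)\|<1/(\exp(\lambda t)-1)$ for $t>0$, and $\|e(t)\|\le c\exp(-\lambda t)$ if $\alpha>\lambda$.*

*(iii) If $\ddot q_d$ is uniformly continuous, then $u\to0$ and $\tilde M\ddot q+\tilde C\dot q+\tilde G+\tilde F\to0$. Moreover, for every $\bar s>0$,*

$$\lim_{t\to\infty}\ \sup_{0\le s\le\bar s}\|\tau_d(\tilde P(t),t+s)\|=0.\tag{12}$$

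**Proof.** Statement (i) holds because $\mathcal T$ maps into $\mathcal X_{\rm skew}$.

*Step 1: Confinement.* While $(t,q,\dot q)$ remains bounded, only finitely many weights move. Between activation times, the closed loop is continuous in $t$ and locally Lipschitz in the state on $b\|r\|<1$. Hence there is a unique maximal solution on some interval $[0,T)$. New weights start at zero, so $\tau$ is continuous.

Fix $t'\in(0,T)$. The signal $r$ is bounded on $[0,t']$, and $\|r(t)\|<1/b(t)\le1/b(t')$ afterwards. Thus $r$ is bounded, and $\|r\|\le c\exp(-\lambda t)$ under (T2). Since $\dot e=-\alpha e+r$, the signals $e,q,\dot q,\nu,\dot\nu$ are bounded.

Choose $\Omega$ whose interior contains the closures of the ranges of $q,\dot q,q_d,\dot q_d$. Then $\|Y(P')\|\le c\|P'\|_\Omega$ for every model $P'$, and the weights outside $\bigcup_\ell\mathcal J_\ell$ remain zero. Also, $m_1I\preceq M\preceq m_2I$ on $\Omega$ for some $m_1,m_2>0$.

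By (9), $\hat\theta(t)$ has a limit $\theta^*$ as $t\uparrow T$, and

$$\|\hat\theta(t)-\theta^*\|\le\|\Gamma\|/(1+t)\le\|\Gamma\|2^{-L(t)}.$$

Write $P=\mathcal Tf$, and apply Lemma 1 to the regular list $f-\Phi(\cdot,\theta^*)$. Since $\Phi$ is smooth,

$$\tilde P=\sum_{\ell\le L(t)}\sum_{j\in\mathcal J_\ell}(\hat w_j-w_j^*)\Psi_j+\mathcal E,\qquad\|\mathcal E(t)\|_\Omega\le c2^{-L(t)}.\tag{13}$$

The remainder is square integrable because $\int_0^\infty4^{-L(t)}dt=\sum_\ell2(3/4)^\ell=8$.

*Step 2: Lyapunov bounds.* Define

$$\mathcal W\triangleq\sum_{\ell\ge0}\frac1{\gamma_\ell}\sum_{j\in\mathcal J_\ell}W_j,\qquad W_j\triangleq\int_{w_j^*}^{\hat w_j}(\varsigma-w_j^*)\cosh\varsigma\,d\varsigma\ge0.$$

Then $\mathcal W(0)\le c\sum_\ell4^{n\ell}8^{-n\ell}<\infty$, and only finitely many terms vary on a bounded time interval. By (8) and (13), except at activation times,

$$\dot{\mathcal W}=-\rho^\top Y(\tilde P-\mathcal E).\tag{14}$$

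If $|\hat w_j|\ge\bar w+2$, integrating over the unit interval that ends at $\hat w_j$ gives $\cosh(|\hat w_j|-1)\le W_j\le\gamma_\ell\mathcal W$. Taking logarithms, and then using (10), yields

$$|\hat w_j|\le c(1+\ell+\mathcal W),\qquad\|\tilde P-\mathcal E\|_\Omega\le c(1+\mathcal W).\tag{15}$$

Under (T1), let $\eta\triangleq Mr$ and $\mathcal V\triangleq\frac12r^\top Mr+\mathcal W$. Property 2, (6), and (14) give

$$\dot{\mathcal V}=r^\top u+r^\top Y(\mathcal E)\le-k_1b\|r\|^2+c2^{-L}\|r\|.$$

The right side is bounded for $t\le1$. For $t\ge1$, it is at most $-\frac{k_1}4\|r\|^2+c4^{-L}$.

Under (T2), let $\eta\triangleq\rho+Mr$ and $\mathcal V\triangleq\frac12\|\eta\|^2+\mathcal W$. Property 2 and (6) give $\dot\eta=-\rho+Y(\tilde P)+C^\top r$. Using (13)–(15),

$$\begin{aligned}\dot{\mathcal V}&=-\|\eta\|^2+\eta^\top\big((M+C^\top)r+Y(\mathcal E)\big)+r^\top MY(\tilde P-\mathcal E)\\&\le-\tfrac12\|\eta\|^2+c4^{-L}+c\exp(-\lambda t)(1+\mathcal V).\end{aligned}$$

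Integration in the first case, and Grönwall's inequality followed by integration in the second, show that $\mathcal V$ is bounded and $\int_0^T\|\eta\|^2dt<\infty$. By (15), $|\hat w_j|\le c(1+\ell)$ and $\|\tilde P\|_\Omega\le c$.

*Step 3: Global existence and tracking.* Let $y\triangleq b^2\|r\|^2<1$. From (5) and (6),

$$\dot y\le\frac{2k_1b}{m_2}\Big(\varpi-\frac y{1-y}\Big),\qquad\varpi\triangleq\frac{m_2}{k_1}\Big(\dot b\|r\|^2+\frac{\|Y(\tilde P)-Cr\|}{m_1}\Big).\tag{16}$$

The function $\varpi$ is bounded under both tunings. Since $y(0)=0$, it follows that $y/(1-y)\le\sup\varpi$. Thus $y$ stays away from $1$. Consequently $\|u\|=k_1\sqrt y/(1-y)$ is bounded, as are $\tau$, $\rho$, $\dot r$, and, under (T1), the feedback gain.

If $T$ were finite, the finitely many moving states would remain in a compact subset of the domain, contradicting maximality. Hence $T=\infty$. Since $\dot\eta$ is bounded, Barbalat's lemma gives $\eta\to0$. Under either tuning, $r,\rho\to0$ follows. The statements on $e$ follow from $\dot e=-\alpha e+r$, which completes (ii).

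*Step 4: Prediction.* By (10), the levels above any $K$ contribute at most $c\sum_{\ell>K}(1+\ell)2^{-\ell}$ to $\hat P$, uniformly in time. The remaining part is a Lipschitz function of finitely many bounded weights. By (8) and (9), their derivatives are bounded and tend to zero.

Letting $K\to\infty$ shows that $\{\tilde P(t):t\ge0\}$ is totally bounded in $\|\cdot\|_\Omega$, and hence equicontinuous in $(q,v)$. It also shows that $t\mapsto\tilde P(t)$ is uniformly continuous, and that

$$\lim_{t\to\infty}\ \sup_{0\le s\le\bar s}\|\tilde P(t+s)-\tilde P(t)\|_\Omega=0.\tag{17}$$

If $\ddot q_d$ is uniformly continuous, so are $q,\dot q,\nu,\dot\nu$, and therefore so is $Y(\tilde P)$. Under (T1), $\dot\eta=Y(\tilde P)+u+C^\top r$ with $\|u\|\le c\|r\|$. Thus $\dot\eta=Y(\tilde P)+o(1)$ under both tunings, and Barbalat's lemma gives $Y(\tilde P)\to0$.

Now $\varpi\to0$, and $b(t)\ge b(1)>0$ for $t\ge1$. Hence (16) gives $y\to0$, so $u\to0$ and, by (6), $\dot r\to0$. Therefore

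$$\tilde M\ddot q+\tilde C\dot q+\tilde G+\tilde F=Y(\tilde P)+\tilde M\dot r+\tilde Cr\to0.$$

Finally, equicontinuity and $e,r\to0$ give $\tau_d(\tilde P(t),t)\to0$. Together with (17), this proves (12). ∎

**Remark 1.** By (i), the prediction error $\widetilde E$ of [1], started at zero and evaluated on these estimates, is identically zero for every $\xi$, even with its proportional and signum feedback removed.

**Remark 2.** For large $t$, only $O(\log t)$ spline units are active at once. The path of $(q,\dot q)$ has length $O(t)$, so the number of nonzero weights is $O(t2^{L(t)})=O(t^{1.64})$. The constants can grow exponentially with $n$.

### 4.2 Convergence of the Individual Estimates

Consider the references

$$q_d(t)=Q(\omega t+\varphi),\qquad Q(\phi)\triangleq q_0+\sum_{i=1}^Na_i\cos\phi_i,\tag{18}$$

where $N\ge1$, $q_0,a_i\in\mathbb R^n$, $\varphi\in\mathbb T^N$, and $\omega_1,\dots,\omega_N>0$ are rationally independent. Let

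$$\dot Q(\phi)\triangleq-\sum_i\omega_ia_i\sin\phi_i,\qquad\ddot Q(\phi)\triangleq-\sum_i\omega_i^2a_i\cos\phi_i.$$

The swept positions and velocities form the convex sets $\mathcal Z\triangleq Q(\mathbb T^N)$ and $\mathcal Z'\triangleq\dot Q(\mathbb T^N)$. The relevant condition on the reference is

$$\operatorname{span}\{a_{i'}:i'\ne i\}=\mathbb R^n\quad\text{for every }i.\tag{19}$$

Equivalently, no nonzero linear combination of the coordinates of $q_d-q_0$ reduces to zero or to a single sinusoid.

**Lemma 2.** *Let a model satisfy Properties 2 and 3 on a ball $\Omega$ whose interior contains $\mathcal Z\cup\mathcal Z'$. Suppose that*

$$M(Q)\ddot Q+C(Q,\dot Q)\dot Q+G(Q)+F(\dot Q)=0\tag{20}$$

*along some half-line $\phi^0+\omega s$, $s\ge0$. Then $F=0$ on $\mathcal Z'$, and $a_i^\top Ma_{i'}=0$ on $\mathcal Z$ for $i\ne i'$. If (19) holds, then $M$, $\nabla M$, and $G$ vanish on $\mathcal Z$, and $C(Q,\dot Q)\dot Q=0$ on $\mathbb T^N$.*

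**Proof.** By density and continuity, (20) holds on $\mathbb T^N$. Replacing $\phi$ by $-\phi$ reverses $\dot Q$ and preserves $Q$ and $\ddot Q$. By Property 3, this changes the sign of only the last term of (20). Hence $F=0$ on $\mathcal Z'$.

Let $H\triangleq\frac12\dot Q^\top M(Q)\dot Q+U(Q)$. Property 2 gives

$$\omega^\top\nabla_\phi H=\dot Q^\top\big(M\ddot Q+C\dot Q+G\big)=0.$$

Thus $H$ is constant along a dense line, and therefore constant on $\mathbb T^N$.

Fix $\phi$ and let $v_i\triangleq-\omega_ia_i\sin\phi_i$. For $\sigma\in\{\pm1\}^N$, the phase $(\sigma_1\phi_1,\dots,\sigma_N\phi_N)$ has position $Q(\phi)$ and velocity $\sum_i\sigma_iv_i$. Consequently,

$$\sum_{i,i'}\sigma_i\sigma_{i'}\,v_i^\top M(Q(\phi))v_{i'}$$

does not depend on $\sigma$. Multiplying by $\sigma_i\sigma_{i'}$ for a fixed pair $i\ne i'$ and averaging over $\sigma$ gives $v_i^\top M(Q(\phi))v_{i'}=0$. Phases with all sines nonzero are dense, so $a_i^\top Ma_{i'}=0$ on $\mathcal Z$.

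Under (19), each $Ma_i$ is orthogonal to a spanning set and hence is zero. The $a_i$ span $\mathbb R^n$, so $M=0$ on $\mathcal Z$. Constancy of $H$ then makes $U$ constant on $\mathcal Z$. Since $\mathcal Z$ is the closure of its interior, $\nabla M$ and $G$ vanish on it. The last claim follows from (20). ∎

**Theorem 2.** *In Theorem 1, let the selected space be $\mathcal X_{\rm odd}$ or $\mathcal X_{\rm Lag}$, and let $q_d$ be given by (18).*

*(i) For every initial condition, $\tilde F\to0$ uniformly on $\mathcal Z'$, and $a_i^\top\tilde Ma_{i'}\to0$ uniformly on $\mathcal Z$ for $i\ne i'$.*

*(ii) If (19) holds, then also*

$$\sup_{\mathcal Z}\big(\|\tilde M\|+\|\nabla\tilde M\|+\|\tilde G\|\big)\to0,\qquad\sup_{\mathbb T^N}\|\tilde C(Q,\dot Q)\dot Q\|\to0.$$

*For $\mathcal X_{\rm Lag}$, the whole Coriolis matrix converges at every velocity:*

$$\sup_{q\in\mathcal Z,\ v\ne0}\|\tilde C(q,v)\|/\|v\|\to0.$$

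*(iii) If (19) fails, two linear plants in $\mathcal X_{\rm Lag}$ with different inertia matrices require the same torque along $q_d$. For one of them and a suitable initial condition, $\tilde M$ is a nonzero constant for all time.*

**Proof.** Take any sequence $t_m\to\infty$. By Step 4 of Theorem 1, there is a subsequence along which $\tilde P(t_m)$ converges in $\|\cdot\|_\Omega$ to some $\Delta$, and $\omega t_m+\varphi\to\phi^0$ in $\mathbb T^N$. Properties 2 and 3 pass to the limit; in particular, potentials normalized to vanish at the origin converge in $C^1$.

By (12), $\Delta$ satisfies (20) along $\phi^0+\omega s$, so Lemma 2 applies. The supremum errors in (i) and in the first display of (ii) are continuous in $\|\cdot\|_\Omega$ and vanish at every such $\Delta$. They therefore tend to zero. For $\mathcal X_{\rm Lag}$, the Christoffel formula gives $\|\tilde C(q,v)\|\le c\|\nabla\tilde M(q)\|\,\|v\|$, which completes (ii).

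If (19) fails, choose $i$ and $\xi\ne0$ with $\xi^\top a_{i'}=0$ for all $i'\ne i$. Then $\xi^\top\ddot q_d=-\omega_i^2\xi^\top(q_d-q_0)$. Hence the plants

$$P^a=(I,0,0,0),\qquad P^b=\big(I+\xi\xi^\top,\ 0,\ \omega_i^2\xi\xi^\top(q-q_0),\ 0\big)$$

require the same torque. Apply the controller to $P^b$ with $e(0)=r(0)=0$, and choose the DNN output layers so that $\hat P(0)=P^a$. The unique solution has $e=r=\rho=u=0$ and constant weights, so $\tilde M\equiv-\xi\xi^\top$. ∎

**Corollary 1 (Finite network).** *Under (T2), freeze all spline weights from any time $t_f\ge0$ on. Then Theorem 1(i)–(ii) still holds. For $t_f=0$, only the fixed-size DNNs are used. In the setting of Theorem 2(ii), the errors listed in Theorem 2(i)–(ii) stay below any given tolerance for $t\ge t_f$, provided $t_f$ is large enough for the given plant and initial condition.*

**Proof.** After $t_f$, the estimate consists of finitely many fixed spline units and DNNs with bounded weights. The confinement argument of Step 1 then bounds $\varpi$ directly, and (16) gives global existence and a bounded input. The tracking bounds follow from $b\|r\|<1$.

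By (9), the estimate changes on a fixed ball by at most $c/(1+t_f)$ after $t_f$, with $c$ independent of $t_f$. Up to $t_f$, the solution agrees with the one in Theorem 2. This proves the last claim. ∎

### 4.3 The Role of Skew Symmetry

A reference (18) *determines the inertia* in a family of plants if any two members that require the same torque along it have the same $M$ on $\mathcal Z$. This notion concerns exact tracking, and does not cover probing motions away from the reference.

**Theorem 3.** *The least $N$ for which some reference (18) determines the inertia is*

- *$n+1$ among plants with Properties 2 and 3;*
- *$2n$ among plants that are only required to have Property 3.*

*Moreover, let $N<2n$ and fix a reference (18). For every plant with Property 3 and almost every $q^\circ\in\mathbb R^n$, another plant with Property 3 requires the same torque and has a different inertia at $q^\circ$.*

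**Proof.** Lemma 2, applied to the difference of two plants, shows that (19) is sufficient in the first family. Theorem 2(iii) shows that it is necessary. Condition (19) requires $N\ge n+1$, and it holds for the $n$ coordinate vectors together with their sum.

*Lower bound without Property 2.* Let $N<2n$, $A\triangleq[a_1\cdots a_N]$, and $\Lambda\triangleq\operatorname{diag}(\omega_i)$. If $\operatorname{rank}A<n$, adding $\xi\xi^\top$ to $M$, where $\xi\ne0$ and $\xi^\top A=0$, leaves the torque unchanged.

Suppose that $\operatorname{rank}A=n$. The $N$ equations $\xi^\top A\Lambda^2+\zeta^\top A=0$ have a nonzero solution $(\xi,\zeta)\in\mathbb R^{2n}$. Full row rank forces $\xi\ne0$, and

$$\xi^\top\ddot q_d=\zeta^\top(q_d-q_0).\tag{21}$$

The compact set of rest positions $\mathcal R\triangleq\{Q(\phi):\dot Q(\phi)=0\}$ has measure zero. Indeed, it is an affine image of the algebraic set

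$$\{(x,y)\in\mathbb R^{2N}:x_i^2+y_i^2=1\text{ for all }i,\ A\Lambda y=0\}.$$

This set projects finite-to-one into $\ker A\Lambda$, so its dimension is at most $N-n<n$.

For $q^\circ\notin\mathcal R$, choose a smooth $\beta\ge0$ with $\beta(q^\circ)>0$ and compact support disjoint from $\mathcal R$. By compactness, there is $v_0>0$ such that $\|\dot Q\|\ge v_0$ whenever $Q\in\operatorname{supp}\beta$. Add to the plant

$$\Delta M=\beta(q)\xi\xi^\top,\qquad\Delta C=-\frac{\beta(q)\,\zeta^\top(q-q_0)}{\max\{\|v\|^2,v_0^2\}}\,\xi v^\top.$$

Properties 1 and 3 and Assumption 1 are preserved, and $\Delta M(q^\circ)\ne0$. By (21), $\Delta M\ddot q_d+\Delta C\dot q_d=0$, so the torque is unchanged. Since $\mathcal Z$ has positive measure in this case, the inertia is not determined.

*Upper bound without Property 2.* Take $N=2n$ and $Q_i=\cos\phi_{2i-1}+\cos\phi_{2i}$. By density, the difference $\Delta$ of two plants with equal torques satisfies (20) on $\mathbb T^N$.

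Fix $i$, the phases of the other coordinates, and a value $Q_i=z\in(0,2)$. Let $x=\cos\phi_{2i-1}\in[z-1,1]$, and take both sines nonpositive. Then

$$\dot Q_i=\omega_{2i-1}\sqrt{1-x^2}+\omega_{2i}\sqrt{1-(z-x)^2},\qquad\ddot Q_i=-\omega_{2i-1}^2x-\omega_{2i}^2(z-x).$$

The derivative of $\dot Q_i$ with respect to $x$ tends to $+\infty$ at the left endpoint and to $-\infty$ at the right endpoint. Hence two distinct values of $x$ give the same velocity. They give different accelerations because $\omega_{2i-1}\ne\omega_{2i}$.

Subtracting the two instances of (20) shows that the $i$th column of $\Delta M(Q)$ vanishes. Shifting both phases by $\pi$ covers $z\in(-2,0)$. Continuity gives $\Delta M=0$ on $\mathcal Z=[-2,2]^n$. ∎

## 5 Example

Consider a two-link arm with unknown inertia, gravity, and odd, locally Lipschitz friction. Let

$$q_d(t)=\begin{bmatrix}\cos t+\cos(\sqrt3\,t)\\ \cos(\sqrt2\,t)+\cos(\sqrt3\,t)\end{bmatrix}.$$

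Any two of the directions $(1,0)$, $(0,1)$, and $(1,1)$ span $\mathbb R^2$, so (19) holds. With the space $\mathcal X_{\rm Lag}$, Theorem 2 gives convergence of $\hat M$, $\hat C$, and $\hat G$ on the hexagon $|q_1|,|q_2|,|q_1-q_2|\le2$, and of $\hat F$ on $\mathcal Z'$. This holds although $(q_d,\dot q_d)$ is confined to a three-dimensional subset of the four-dimensional state space.

Along this reference, $\ddot q_{d,1}-2\ddot q_{d,2}=-q_{d,1}+4q_{d,2}$, which is (21) with $\xi=(1,-2)$. Without Property 2, an arbitrarily large inertia error $\beta(q)\xi\xi^\top$, supported away from the rest positions, can therefore be cancelled exactly by a Coriolis error.

If the third sinusoid is removed, the friction estimate and the off-diagonal inertia estimate still converge, but the diagonal entries need not. The single sinusoid simulated in [1] does not satisfy (19).

## 6 Conclusions

A physics-informed controller with exact skew symmetry was shown to achieve global tracking for locally Lipschitz Euler–Lagrange systems, using a continuous input and no known bounds. Under Property 3 and for the references (18), the growing network identifies the individual terms on the swept sets, for all plants and initial conditions, exactly when (19) holds. In this setting, skew symmetry lowers the number of sinusoids needed to determine the inertia from $2n$ to $n+1$.

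The analysis assumes noise-free measurements and uses adaptation gains that increase with the level. It gives no rate for the identification errors, and it does not keep $\hat M$ positive definite during the transient. These questions and a numerical evaluation remain for future work.
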